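\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\curl}{\mathrm{curl}\,}
\newcommand{\A}{\mathbb{A}}
\newcommand{\np}{\nabla^\perp}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\step}[1]{\par\medskip\noindent{\it #1}}
\newcommand{\fin}{\hfill$\square$\par\medskip}

\begin{document}

\begin{center}
{\Large\bf A sharp logarithmic smallness condition for the optimal control of steady second grade fluids with Navier slip}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}\noindent
Arada and Cipriano derived optimality conditions for steady second grade fluids when $\|u\|_2+\alpha\|\curl u\|_2$ is small compared with $\nu^2$. We determine how large the curl of a control may be when the control is small in $L^2$. In a smooth, bounded, simply connected plane domain other than a disc, let $\alpha\|u\|_2\le\eps\nu^2$ and $\alpha\|\curl u\|_2\le\nu^2\exp(c/\eps^2)$, with $(1+1/\alpha)\eps$ small. Their theorem, which provides an adjoint state in $H^2$, holds for $c$ below an explicit constant, approximately $2.76$. Above this constant it fails for a suitable $L^2$ target and admissible set. Uniqueness of the state, and the optimality conditions with an adjoint state in $H^1$, persist up to a second constant, approximately $6.0$. Beyond a third constant, approximately $34$, some smooth controls have several states.
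\end{abstract}

\section{Introduction}

The steady motion of an incompressible second grade fluid with viscosity $\nu>0$ and viscoelastic parameter $\alpha>0$, slipping along the boundary $\Gamma$ of a plane domain $\Omega$, is described by
\begin{equation}\label{state}
\left\{\begin{array}{ll}
-\nu\Delta y+\curl\sigma(y)\times y+\nabla\pi=u,\qquad \mathrm{div}\,y=0&\mbox{in }\Omega,\\[1mm]
y\cdot n=0,\qquad (n\cdot Dy)\cdot\tau=0&\mbox{on }\Gamma .
\end{array}\right.
\end{equation}
Here $\sigma(y)=y-\alpha\Delta y$, and $Dy$ is the symmetric gradient. Cioranescu and Ouazar \cite{CO} solved the Dirichlet problem by splitting it into a Stokes system and a transport equation, and Busuioc and Ratiu \cite{BR} adapted the method to the slip condition. It produces a solution in $H^3(\Omega)$ for each force in $H(\mathrm{curl})=\{u\in L^2(\Omega)\mid\curl u\in L^2(\Omega)\}$.

Given $y_d\in L^2(\Omega)$, $\lambda\ge0$ and a nonempty closed convex set $U_{ad}\subset H(\mathrm{curl})$, Arada and Cipriano \cite{AC} considered the problem
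$$
(P_\alpha)\quad\left\{\begin{array}{ll}
\mbox{minimize}&J(u,y)=\frac12\|y-y_d\|_2^2+\frac\lambda2\|u\|_2^2\\[1mm]
\mbox{subject to}&(u,y)\in U_{ad}\times H^3(\Omega)\mbox{ and }(\ref{state}).
\end{array}\right.
$$
Their Theorem 2.2 gives necessary optimality conditions, with a unique adjoint state in $H^2(\Omega)$, when the optimal control satisfies
\begin{equation}\label{old}
\bar\kappa\left(\|u\|_2+\alpha\|\curl u\|_2\right)<\nu^2
\end{equation}
for a constant $\bar\kappa(\Omega)$. A condition of the same form gives uniqueness of the state, and is used in \cite{A} for Dirichlet walls. Other uniqueness criteria can be found in \cite{B,GS}. Bresch and Lemoine \cite{BL} treated small forces in $L^r$, $r>3$. Through interpolation, a hypothesis of that kind allows the curl to grow like a negative power of $\|u\|_2$. The later works \cite{ACC,CC,K} on the control of these fluids concern evolution problems.

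The first term in (\ref{old}) is familiar from the Navier-Stokes equations. We ask how far the second one can be relaxed. We show that (\ref{old}) can be replaced by
\begin{equation}\label{new}
(1+\alpha)\|u\|_2\le\delta\nu^2,\qquad
\frac{\alpha^2\|u\|_2^2}{\nu^4}\,\log^+\frac{\alpha\|\curl u\|_2}{\nu^2}\le c,
\end{equation}
with $\delta=\delta(c,\Omega)$, and we find the best value of $c$, which does not depend on the domain. We also show that uniqueness of the state is lost at the same exponential scale. For that question we obtain upper and lower bounds on the critical $c$, but not its value.

The relevant quantity is the Weissenberg number $\frac\alpha\nu\|Dy\|_\infty$. A force that is small in $L^2$ can make it of order one only by acting on a long range of scales around one point. We derive a limit equation for the growth of the strain from scale to scale, and compute the cheapest way to drive it. The logarithm is that of Brezis and Gallou\"et \cite{BG}. Our concentrating profiles follow those of Moser \cite{M} and, as in \cite{CY}, concentration at the wall halves the cost. Unlike in these inequalities, the nonlinear term contributes at leading order and changes the constant. The loss of $H^2$ regularity comes from the growth of Sobolev norms near a hyperbolic stagnation point, and there we use an idea of Shvydkoy and Latushkin \cite{SL}.

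Section 2 contains the statements and Section 3 the tools. In Section 4 we bound the strain of every state and show that the bound is optimal. Section 5 treats the adjoint equation. The theorems are proved in Section 6, and two lemmas are proved in the appendix.

\section{Statement of the main results}

In all that follows, $\Omega\subset\mathbb R^2$ is bounded, simply connected, of class $C^\infty$, and is not a disc. The spaces $V\subset H^1(\Omega)$ and $W\subset H^2(\Omega)$ are those of \cite{AC}, recalled in Section 3. A {\it state} is a solution of (\ref{state}) in $W\cap H^3(\Omega)$. Every $u\in H(\mathrm{curl})$ has at least one \cite[Proposition 4.2]{AC}.

Write $[p,z]=p\cdot\nabla z-z\cdot\nabla p$. The adjoint equation at a state $\bar y$, in the form of \cite[Definition 6.1]{AC}, is
\begin{equation}\label{adj}
2\nu(Dp,Dz)+(\sigma(\bar y),[p,z])+(\sigma(z),[p,\bar y])=(\bar y-y_d,z)\qquad\mbox{for all }z\in W.
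\end{equation}
It makes sense for $p\in V$. For $\eps,c>0$ we set
$$
U(\eps,c)=\left\{u\in H(\mathrm{curl})\ \big|\ \alpha\|u\|_2\le\eps\nu^2,\quad\alpha\|\curl u\|_2\le\nu^2e^{c/\eps^2}\right\}.
$$
The thresholds are values of the increasing function $\Lambda$ on $[0,1]$ given by
$$
I(w)=\int_0^\infty\frac{e^{-t}\,dt}{\cosh^2(wt)},\qquad
\mathcal N(w)=\frac{1+I(w)}{2(1-w^2)},\qquad
\Lambda(w)=8\pi\left(\int_0^w\frac{dt}{\sqrt{\mathcal N(t)}}\right)^2 .
$$
Numerically, $\Lambda(\frac13)\approx2.76$, $\Lambda(\frac12)\approx6.0$ and $2\Lambda(1)\approx34$.

\begin{theorem}\label{T1}
Let $0<c<\Lambda(\frac12)$. There is $\delta>0$, depending only on $c$ and $\Omega$, such that the following holds whenever $(1+1/\alpha)\eps\le\delta$.

$i)$ Each $u\in U(\eps,c)$ has exactly one state.

$ii)$ If $(\bar u,\bar y)$ solves $(P_\alpha)$ and $\bar u\in U(\eps,c)$, then $(\ref{adj})$ has exactly one solution $\bar p\in V$. It belongs to $W^{1,q}(\Omega)$ for all finite $q$, and
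$$(\bar p+\lambda\bar u,u-\bar u)\ge0\qquad\mbox{for all }u\in U_{ad}.$$

$iii)$ If moreover $c<\Lambda(\frac13)$, then $\bar p\in W\subset H^2(\Omega)$.
\end{theorem}

The choice $\eps=\alpha\|u\|_2/\nu^2$ gives (\ref{new}). The next two theorems show the limits of this improvement.

\begin{theorem}\label{T2}
Fix $\alpha,\nu>0$, $\lambda\ge0$ and $c>\Lambda(\frac13)$. For every sufficiently small $\eps$, there exist a target $y_d\in L^2(\Omega)$ and a nontrivial segment $U_{ad}\subset C^\infty(\bar\Omega)$ with the following properties. Problem $(P_\alpha)$ has a unique solution $(\bar u,\bar y)$. The control $\bar u$ lies in $U(\eps,c)$, and its state is unique and smooth. Equation $(\ref{adj})$ has no solution in $V\cap H^2(\Omega)$.
\end{theorem}

\begin{theorem}\label{T3}
Fix $\alpha,\nu>0$ and $c>2\Lambda(1)$. For every sufficiently small $\eps$, some $u\in U(\eps,c)\cap C^\infty(\bar\Omega)$ has at least two states.
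\end{theorem}

Fix $\alpha$ and $\nu$, and consider the controls with $\alpha\|u\|_2\le\eps\nu^2$ and $\alpha\|\curl u\|_2\le M\nu^2$. Let $M_1(\eps)$ be the supremum of the $M$ for which these two bounds can replace (\ref{old}) in \cite[Theorem 2.2]{AC}. Let $M_2(\eps)$ be the supremum of the $M$ for which they imply uniqueness of the state. The three theorems give the following at once.

\begin{corollary}
As $\eps\to0$,
$$\lim\eps^2\log M_1(\eps)=\Lambda(\tfrac13),\qquad
\Lambda(\tfrac12)\le\liminf\eps^2\log M_2(\eps)\le\limsup\eps^2\log M_2(\eps)\le2\Lambda(1).$$
\end{corollary}

\section{Notation, assumptions and preliminary results}

\subsection{Functional setting}

We write $a^\perp=\mathsf Ja=(-a_2,a_1)$, $\np=(-\partial_2,\partial_1)$ and $\tau=n^\perp$. Twice the curvature of $\Gamma$ is denoted by $\gamma$. The norms of $L^q$ and $W^{k,q}$ are $\|\cdot\|_q$ and $\|\cdot\|_{k,q}$. For matrices, $|\cdot|$ is the {\it operator} norm, so that $S:S=2|S|^2$ if $S$ is symmetric and traceless. Let
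$$
\begin{gathered}
H=\{v\in L^2(\Omega)\mid\mathrm{div}\,v=0,\ v\cdot n|_\Gamma=0\},\qquad V=H\cap H^1(\Omega),\\
W=\{v\in V\cap H^2(\Omega)\mid(n\cdot Dv)\cdot\tau|_\Gamma=0\},\\
Z^2=H^2(\Omega)\cap H^1_0(\Omega),\qquad Z^k=\{\xi\in Z^2\cap H^k(\Omega)\mid\Delta\xi=\gamma\partial_n\xi\mbox{ on }\Gamma\}\quad(k=3,4).
\end{gathered}
$$
We use the following standard facts (see \cite[Section 3]{AC} and \cite{CMR,SS}). The operator $\np$ maps $H^1_0$, $Z^2$, $Z^3$, $Z^4$ isomorphically onto $H$, $V$, $W$, $W\cap H^3$. For $z=\np\xi$ and $p=\np\varphi$ in $V$,
\begin{equation}\label{form}
2(Dz,Dp)=(\Delta\xi,\Delta\varphi)-\int_\Gamma\gamma\,\partial_n\xi\,\partial_n\varphi ,
\end{equation}
and this form is coercive by Korn's inequality. In $H$ it defines the Stokes operator $\A=-\mathbb P\Delta$, where $\mathbb P$ is the Helmholtz projector. The domains of $\A^{1/2}$, $\A$, $\A^{3/2}$ are $V$, $W$, $W\cap H^3$. In the scalar space $L^2(\Omega)$, the same form on $Z^2$ defines the positive self-adjoint operator $\Delta^2$ with domain $Z^4$. Its inverse is denoted by $G$.

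For $v=\np\psi$ and $p=\np\varphi$, a direct computation gives
\begin{equation}\label{br}
\begin{gathered}
{}[p,v]=\np(p\cdot\nabla\psi)=-\np(v\cdot\nabla\varphi),\\
D[p,v]=p\cdot\nabla Dv-v\cdot\nabla Dp+\big((\curl p)Dv-(\curl v)Dp\big)\mathsf J .
\end{gathered}
\end{equation}
Note that $S:S\mathsf J=0$ for symmetric $S$.

We work with the rescaled quantities
$$v=\tfrac\alpha\nu\,y=\np\psi,\qquad f=\tfrac\alpha{\nu^2}\,u,\qquad\beta=\tfrac1\alpha,\qquad\omega=\Delta\psi,\qquad Q=\Delta^2\psi,\qquad X=v\cdot\nabla,$$
and still call $v$ a state. By \cite[Lemma 3.5]{AC}, the state equation becomes
\begin{equation}\label{weak}
(\A v,p+[p,v])+\beta(v\cdot\nabla v,p)=(f,p)\qquad\mbox{for all }p\in V.
\end{equation}
Equivalently, $\psi\in Z^4$ and
\begin{equation}\label{vort}
(I+X)Q=\beta X\omega-\curl f\qquad\mbox{in }\mathcal D'(\Omega).
\end{equation}
The condition $u\in U(\eps,c)$ reads
\begin{equation}\label{hyp}
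\|f\|_2\le\eps,\qquad\|\curl f\|_2\le e^{c/\eps^2}.
\end{equation}
Any smooth $\psi\in Z^4$ solves (\ref{vort}) with the smooth field $f=\mathbb P(-\Delta v+(\beta\omega-Q)v^\perp)\in H$. We call it the {\it force of $\psi$}.

\subsection{Auxiliary results}

The slip condition allows a reflection across a curved wall. Near a point of $\Gamma$, let $d$ be the distance to $\Gamma$, let $\zeta_1$ be the arclength of the nearest boundary point, and put $\zeta_2=d-\frac14\gamma(\zeta_1)d^2$. We call $\zeta$ a {\it boundary chart}. Its differential is a rotation at each point of $\Gamma$.

\begin{lemma}\label{chart}
In a boundary chart, the conditions $\psi=0$, $\Delta\psi=\gamma\partial_n\psi$ on $\Gamma$ are equivalent to $\psi=\partial_{\zeta_2}^2\psi=0$ on $\{\zeta_2=0\}$. In particular, the odd extension in $\zeta_2$ of an element of $Z^4$ is locally in $H^4$.
\end{lemma}
\pf If $\psi|_\Gamma=0$, then $\Delta\psi=\partial_d^2\psi-\frac\gamma2\partial_d\psi=\partial_{\zeta_2}^2\psi-\gamma\partial_{\zeta_2}\psi$ on $\Gamma$, and $\partial_n\psi=-\partial_{\zeta_2}\psi$.\fin

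Let $v\in H\cap C^1(\bar\Omega)$. Its flow $\Phi_t$ preserves $\bar\Omega$ and the area. We set
$$Rh=\int_0^\infty e^{-t}\,h\circ\Phi_{-t}\,dt,\qquad R^*h=\int_0^\infty e^{-t}\,h\circ\Phi_t\,dt .$$

\begin{lemma}\label{flow}
$i)$ For $1<q<\infty$, the operators $R$ and $R^*$ are contractions of $L^q(\Omega)$. The functions $Rh$ and $R^*h$ are the only $L^q$ solutions of $(I+X)\phi=h$ and $(I-X)\phi=h$, respectively. On $L^2(\Omega)$ the two operators are adjoint to each other, and depend strongly continuously on $v\in C^1(\bar\Omega)$.

$ii)$ Let $v\in W\cap H^3(\Omega)$, $w=\|Dv\|_\infty$, $2<q<\infty$ and $t\ge0$. Composition with $\Phi_t$ has norm at most $C_{v,q}(1+t)e^{2wt}$ on $W^{2,q}\cap H^1_0$, and at most $C_v(1+t)^2e^{3wt}$ on $Z^3$. Hence $R^*$ is bounded on the first space if $w<\frac12$, and on the second if $w<\frac13$.
\end{lemma}

The function $\mathcal N$ comes from the following computation on the circle $S^1=\mathbb R/2\pi\mathbb Z$. Let
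$$k(\theta)=(k_1,k_2)=\tfrac1{8\pi}(\cos2\theta,\sin2\theta).$$

\begin{lemma}\label{circle}
Let $0\le w<1$ and $b\in\mathbb R$, and let $\theta_t$ be the flow of $\Theta(\theta)=b+w\sin2\theta$ on $S^1$. Composition with $\theta_t$ has norm at most $e^{w|t|}$ on $L^2(S^1)$ and on $H^1(S^1)$. The function $a_*=\int_0^\infty e^{-t}k_2\circ\theta_t\,dt$ satisfies
$$16\pi\|a_*'\|_2^2=\mathcal N(w)\quad\mbox{if }b=0,\qquad\qquad16\pi\|a_*'\|_2^2\le\mathcal N(w)\quad\mbox{if }w\le\tfrac12 .$$
\end{lemma}

Lemmas \ref{flow} and \ref{circle} are proved in the appendix.

\section{State equation}

\subsection{A bound on the strain of all states}

Let $v$ be a state and $\|f\|_2\le\eps$. Taking $p=v$ in (\ref{weak}) bounds $v$ in $H^1$. By (\ref{vort}) and Lemma \ref{flow}, $\|Q\|_2\le\|\curl f\|_2+\beta\|v\|_4\|\nabla\omega\|_4$. Thus there is $\delta_0(\Omega)>0$ such that
\begin{equation}\label{basic}
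\|v\|_{H^1}\le C\eps,\qquad\|v\|_{H^3}\le C\|\curl f\|_2\qquad\mbox{if }0\le\beta\eps\le\delta_0 .
\end{equation}
A continuation argument in the force would only reach one branch of states. We use instead a continuation in a smoothing parameter. For $h>0$ let
$$v_h=(I+h\A)^{-1}v,\qquad z=\A v_h,\qquad\mbox{so that}\quad v=v_h+hz .$$

\begin{lemma}\label{energy}
Let $0<w<\frac12$. There are positive constants $h_0\le1$, $\delta_1$, $C_1$, depending only on $w$ and $\Omega$, with the following property. If $\beta\eps\le\delta_1$, $h\le h_0$, $\|Dv_h\|_\infty\le w$ and $\|z\|_2\le\delta_1$, then
\begin{equation}\label{en}
\|z\|_2+\sqrt h\,\|z\|_{H^1}\le C_1\eps .
\end{equation}
\end{lemma}
\pf Take $p=z$ in (\ref{weak}). Since $\A v=z+h\A z$ and $[z,v]=[z,v_h]\in V$,
$$\|z\|_2^2+(z\cdot\nabla v_h,z)+\beta(v\cdot\nabla v_h,z)+2h(Dz,Dz+D[z,v_h])=(f,z).$$
The first three terms add up to at least $(1-w-C\beta\eps)\|z\|_2^2$. By (\ref{br}),
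$$(Dz,D[z,v_h])=(Dz,z\cdot\nabla Dv_h)+(Dz,(\curl z)Dv_h\mathsf J).$$
Ladyzhenskaya's inequality gives
$$|(Dz,z\cdot\nabla Dv_h)|\le C\|z\|_{H^1}\|z\|_4\|\nabla^2v_h\|_4\le C\|z\|_2\|z\|_{H^1}^2 .$$
By (\ref{form}),
$$2|(Dz,(\curl z)Dv_h\mathsf J)|\le w\int_\Omega\left(4|Dz|^2+|\curl z|^2\right)=4w(Dz,Dz)+w\int_\Gamma\gamma|z|^2,$$
and the boundary integral is at most $C\|z\|_2\|z\|_{H^1}$. Therefore
$$(1-w-C\delta_1)\|z\|_2^2+h\left(2(1-2w)(Dz,Dz)-C\delta_1\|z\|_{H^1}^2-C\|z\|_2\|z\|_{H^1}\right)\le\eps\|z\|_2 .$$
For small $\delta_1$ and $h_0$, the Korn and Young inequalities give (\ref{en}).\fin

\begin{proposition}\label{strain}
Let $0<w<\frac12$ and $0<c<\Lambda(w)$. There are $\delta,C>0$, depending only on $w$, $c$, $\Omega$, such that if $(1+\beta)\eps\le\delta$ and $(\ref{hyp})$ holds, then every state satisfies
$$\|Dv\|_\infty\le w,\qquad\|v\|_{H^2}\le C\eps .$$
\end{proposition}
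\pf We argue by contradiction, in four steps.

\step{Step 1. Reduction.} The map $h\mapsto v_h$ is continuous from $[0,h_0]$ into $H^3$, with $v_0=v$, and $\|v_{h_0}\|_{H^3}\le C\eps$. Let $\delta$ be small, and in particular $C_1\delta<\delta_1$. As $h$ decreases from $h_0$, Lemma \ref{energy} shows that (\ref{en}) persists as long as $\|Dv_h\|_\infty\le w$. If this lasts down to $h=0$, the conclusion holds.

If the proposition is false, there is thus a sequence of data satisfying (\ref{hyp}), with $(1+\beta)\eps\to0$, of states, and of parameters $h>0$, such that (\ref{en}) holds and $\|Dv_h\|_\infty=w$. We omit the index and pass to subsequences freely. Define $L$ by $e^L=\min(h^{-1/2},e^{c/\eps^2})$. By (\ref{basic}) and (\ref{en}),
$$L\eps^2\le c,\qquad\sqrt h\le e^{-L},\qquad\|v_h\|_{H^2}\le C\eps,\qquad\|v_h\|_{H^3}\le Ce^L .$$
The Brezis-Gallou\"et inequality \cite{BG},
$$\|g\|_\infty\le C\|g\|_{H^1}\log^{1/2}\left(e+\|g\|_{H^2}/\|g\|_{H^1}\right),$$
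gives $w\le\|\nabla v_h\|_\infty\le C\eps(L+|\log\eps|)^{1/2}$. Hence $L\to\infty$ and $\|\nabla v_h\|_\infty\le C$.

\step{Step 2. Logarithmic variables.} Choose points $x_0$ with $|Dv_h(x_0)|=w$. We may assume that they converge. We treat the case where the limit lies on $\Gamma$. For an interior limit one uses Cartesian coordinates and no reflection, and the factor $2$ in (\ref{g}) below becomes $1$.

Take the boundary chart centered at the limit point, and let $\zeta_0\to0$ be the image of $x_0$. In the rest of this proof, $\psi$ is the stream function of $v_h$, written in the chart and extended oddly. Derivatives of $\psi$ are taken in $\zeta$. By Lemma \ref{chart}, on a fixed disc,
$$\|\psi\|_{H^3}\le C\eps,\qquad\|\psi\|_{H^4}\le Ce^L,\qquad\|\psi\|_{C^2}\le C.$$
The field $v_h$ becomes $\hat v=\varkappa\np\psi$, where $\varkappa$ is Lipschitz and even in $\zeta_2$, with $\varkappa(0)=1$.

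Use polar coordinates $(r,\theta)$ around $\zeta_0$, with frame $(e_r,e_\theta)$. Put $r=r_*e^{-Ls}$, with $r_*$ small and fixed. The matrix $B=\nabla\np\psi$ satisfies
\begin{equation}\label{B}
\int_0^\infty\!\!\int_{S^1}\left(|\partial_sB|^2+L^2|\partial_\theta B|^2\right)d\theta\,ds\le CL\eps^2\le C.
\end{equation}
So its circular means converge uniformly on $[0,2]$ to a traceless matrix $A\in H^1(0,2)$, and $B\to A$ in $L^2((0,2)\times S^1)$. Write the linear field $x\mapsto A(s)x$ as $\np$ of
\begin{equation}\label{quad}
\tfrac12r^2\left(m(s)\cdot(\cos2\theta,\sin2\theta)+b(s)\right),
\end{equation}
with $s$ frozen. Then $|m|$ is the norm of the symmetric part of $A$, so $|m|\le w$. The trace theorem gives $A(0)=0$. For $s>1$, the embeddings $H^4\subset C^{2,a}$, $a<1$, give $|B(s,\theta)-\nabla\np\psi(\zeta_0)|\to0$. Since $A$ is continuous,
\begin{equation}\label{ends}
m(0)=0,\qquad|m(1)|=w .
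\end{equation}
Integrating the bounded function $B$ along rays, we also obtain
\begin{equation}\label{lin}
\nabla\hat v\to A,\qquad r^{-1}(\hat v-\hat v(\zeta_0))\to Ae_r\qquad\mbox{in }L^2((0,1)\times S^1).
\end{equation}
In the same way, $\psi$ differs from the sum of its affine Taylor polynomial at $\zeta_0$ and (\ref{quad}) by $r^2$ times a function that tends to zero in this space.

By (\ref{B}), $Lr\nabla\Delta\psi$ is bounded in $L^2((0,1)\times S^1)$. Let $P$ be the weak limit of its angular component $L\partial_\theta\Delta\psi$. For vector fields $F_1,F_2$ we shall use
$$\int F_1\cdot F_2\,d\zeta=\iint(LrF_1)\cdot(rF_2)\,d\theta\,ds .$$
Take $\chi=\eta(s)\cdot k(\theta)$ with $\eta\in C_c^\infty((0,1);\mathbb R^2)$. Since
\begin{equation}\label{symb}
\Delta^2(r^ae^{ij\theta})=(a^2-j^2)((a-2)^2-j^2)\,r^{a-4}e^{ij\theta},
\end{equation}
we have $\Delta^2\chi=L^{-1}r^{-4}(-16\eta'+O(L^{-1}))\cdot k$, with a remainder that depends only on $s$. This is orthogonal to affine functions. Passing to the limit in $\int\psi\Delta^2\chi=-\int\nabla\Delta\psi\cdot\nabla\chi$ yields
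\begin{equation}\label{mprime}
m'(s)=-\int_{S^1}P(s,\theta)\,k'(\theta)\,d\theta\qquad\mbox{for a.e. }s\in(0,1).
\end{equation}
Finally, let $\hat f$ be the one-form $f$ written in the chart and extended by reflection. On discs shrinking to the origin, $\int|\hat f|^2\le(2+o(1))\eps^2$. So the weak limit $g$ of $Lr\hat f\cdot e_r$ satisfies
\begin{equation}\label{g}
\int_0^1\!\!\int_{S^1}g^2\,d\theta\,ds\le2c .
\end{equation}

\step{Step 3. Testing the equation.} Let $\rho=|\hat v(\zeta_0)|$, and assume that $L^{-1}\log(1/\rho)\to s_0\in[0,\infty]$. For a fixed $a\in C_c^\infty((0,1)\times S^1)$, consider
$$\mbox{(I)}\quad\varphi_0=a(s,\theta)\ \mbox{ if }\mathrm{supp}\,a\subset\{s<s_0\},\qquad
\mbox{(II)}\quad\varphi_0=\frac r\rho\,a(s,\theta)\ \mbox{ if }\mathrm{supp}\,a\subset\{s>s_0\}.$$
On the support, $\rho/r\to0$ in case (I) and $r/\rho\to0$ in case (II). In both cases
$$|\nabla^j\varphi_0|\le Cr^{-j},\qquad|\hat v||\nabla^j\varphi_0|\le Cr^{1-j}.$$
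The function $\varphi=\varphi_0(\zeta_1,\zeta_2)-\varphi_0(\zeta_1,-\zeta_2)$ is smooth on $\bar\Omega$ and vanishes on $\Gamma$. Let $p\in V$ be the field with stream function $\varphi$. If $r_0$ is the least radius on the support of $\varphi_0$, then $\sqrt h/r_0\to0$, and
$$
\begin{gathered}
\|p\|_2\le C\sqrt L,\qquad\|p\|_4\le Cr_0^{-1/2},\qquad\|\nabla p\|_2+\big\||v_h|\nabla^2p\big\|_2\le Cr_0^{-1},\\
\|\nabla p\|_\infty+\|\nabla^2p\|_2\le Cr_0^{-2},\qquad\|\nabla^2p\|_\infty\le Cr_0^{-3}.
\end{gathered}
$$
By (\ref{br}), the first term in (\ref{weak}) equals
$$\mathcal E(v,p)=2\big(Dv,\ Dp-v\cdot\nabla Dp-(\curl v)Dp\,\mathsf J\big).$$
By (\ref{en}), $\|v-v_h\|_2\le h$ and $\|v-v_h\|_{H^1}\le\sqrt h$. Hence
$$|\mathcal E(v,p)-\mathcal E(v_h,p)|\le C\sum_{j=1}^3\big(\sqrt h/r_0\big)^j\to0,\qquad
\beta|(v\cdot\nabla v,p)|\le C\beta\eps\big(\eps\sqrt L+\sqrt{h/r_0}\big)\to0 .$$
Moreover $\mathcal E(v_h,p)=-(\nabla\curl v_h,\nabla(\varphi-v_h\cdot\nabla\varphi))$, where the second factor is $O(\sqrt L)$ in $L^2$. The supports shrink to the center of the chart. On them the metric tends to the identity, and $\nabla\curl v_h$ differs from $\nabla\Delta\psi$ by $o(\eps)$ in $L^2$, because the lower order terms are $O(\eps)$ in $L^4$. Unfolding the reflection, we get
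\begin{equation}\label{tested}
\int_{\mathbb R^2}\nabla\Delta\psi\cdot\nabla\chi_0\,d\zeta=-\int_{\mathbb R^2}\hat f\cdot\np\varphi_0\,d\zeta+o(1),\qquad\chi_0=\varphi_0-\hat v\cdot\nabla\varphi_0 .
\end{equation}

\step{Step 4. The limit equations.} In case (II), $\hat v/\rho$ tends uniformly on the support to a unit vector $e$. Hence $r\nabla\varphi_0\to0$ and $r\nabla\chi_0\to-(e\cdot e_\theta)(a+\partial_\theta^2a)e_\theta$ uniformly. By (\ref{tested}), for a.e. $s\in(s_0,1)$ the function $(e\cdot e_\theta)P(s,\cdot)$ is a combination of $\cos\theta$ and $\sin\theta$. As $P(s,\cdot)\in L^2(S^1)$, it follows that $P(s,\cdot)$ is constant. So $m'(s)=0$ by (\ref{mprime}).

In case (I), put $\Theta=e_\theta\cdot Ae_r$. By (\ref{lin}), $r\nabla\chi_0\to\partial_\theta(a-\Theta\partial_\theta a)e_\theta$ and $r\np\varphi_0\to-(\partial_\theta a)e_r$, strongly in $L^2$. Thus, for a.e. $s<\min(s_0,1)$,
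$$\int_{S^1}P\,(a-\Theta a')'\,d\theta=\int_{S^1}g\,a'\,d\theta\qquad\mbox{for all }a\in C^\infty(S^1).$$
Fix such an $s$ with $m(s)\neq0$. Rotate the axes so that $m=(0,|m|)$, which gives $\Theta=b+|m|\sin2\theta$. Take $a=\int_0^Te^{-t}k_2\circ\theta_t\,dt$, for which $a-\Theta a'=k_2-e^{-T}k_2\circ\theta_T$, and let $T\to\infty$. By (\ref{mprime}) and Lemma \ref{circle},
$$|m|'(s)\le\left(\frac{\mathcal N(|m(s)|)}{16\pi}\right)^{1/2}\|g(s,\cdot)\|_{L^2(S^1)} .$$
This inequality therefore holds a.e. on $(0,1)$. Together with (\ref{ends}) and (\ref{g}), it gives
$$\int_0^w\mathcal N(t)^{-1/2}\,dt\le\left(\frac{2c}{16\pi}\right)^{1/2}.$$
This means $\Lambda(w)\le c$, a contradiction.\fin

\subsection{Optimality of the bound}

\begin{proposition}\label{example}
Fix $\beta>0$. In each of the following cases, and for all sufficiently small $\eps$, there is a smooth $\psi\in Z^4$ with the stated property whose force satisfies $(\ref{hyp})$ with strict inequalities.

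$a)$ If $0<w_1<1$ and $c>\Lambda(w_1)$: $\psi=w_1\zeta_1\zeta_2$ near the center of a boundary chart.

$b)$ If $w_1=3$ and $c>2\Lambda(1)$: $\psi=w_1x_1x_2$ near an interior point, taken as origin, and $\|D\np\psi\|_\infty<4$.
\end{proposition}
\pf We first choose angular profiles and then spread them over many scales.

\step{Step 1. Angular profiles.} Let $\mathcal T$ be the set of polynomials $P$ in $\cos2\theta$ such that $-\int_{S^1}Pk_2'=1$, and let
$$e(w)=\inf_{P\in\mathcal T}\|P+w\sin2\theta\,P'\|_{L^2(S^1)} .$$
By Friedrichs' lemma, the infimum is unchanged if we admit all even $\pi$-periodic $P\in L^2$ with $\sin2\theta\,P'\in L^2$ that satisfy the constraint.

Let $w<1$, and take $\Theta$ and $a_*$ from Lemma \ref{circle} with $b=0$. Since $a_*'-(\Theta a_*')'=k_2'$, we have $\int(P+\Theta P')a_*'=\int Pk_2'$. The function
$$P=-\|a_*'\|_2^{-2}\int_0^\infty e^{-t}a_*'\circ\theta_{-t}\,dt$$
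solves $P+\Theta P'=-a_*'/\|a_*'\|_2^2$, and is therefore admissible. Hence $e(w)^2\le16\pi/\mathcal N(w)$.

For $w>1$, the function $|\cot\theta|^{1/(2w)}$ is in $L^2$ and solves $P+w\sin2\theta\,P'=0$. Its integral against $\cos2\theta$ is positive, so $e(w)=0$. In both cases of the proposition we conclude that
$$\Big(\int_0^{w_1}e(w)\,dw\Big)^2\le2\Lambda(\min(w_1,1)).$$

The function $e$ is bounded and upper semicontinuous on $[0,w_1]$. Choose a smooth $\bar e>e$ with almost the same integral. Since $\mathcal T$ is convex, a finite partition of unity in $w$ gives a smooth family $P_w\in\mathcal T$ such that
$$g_w=P_w+w\sin2\theta\,P_w'\qquad\mbox{satisfies}\qquad\|g_w\|_2<\bar e(w).$$
Next choose a smooth nondecreasing function $w(s)$, equal to $0$ for $s\le s_1$ (some $s_1>0$) and to $w_1$ for $s\ge1$. We take it so that $\bar e(w)w'$ is almost constant in $L^2(0,1)$. In this way
$$E_*=\int_0^1w'(s)^2\|g_{w(s)}\|_2^2\,ds$$
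satisfies $E_*<2c'$ in case $a)$ and $E_*<c'$ in case $b)$, for some $c'<c$.

\step{Step 2. The stream function.} The constraint says that the coefficient of $\sin2\theta$ in $P_w'$ is $8$. So there is a finite combination $Y(s,\theta)$ of the functions $\sin2j\theta$, $j\ge2$, such that
$$\partial_\theta^2(\partial_\theta^2+4)Y=w'(s)\left(P_{w(s)}'-8\sin2\theta\right).$$
Use polar coordinates in the boundary chart in case $a)$, and around the interior point in case $b)$. With $L=c'/\eps^2$ and $r=e^{-Ls}$, define
$$\psi=r^2\left(\tfrac12w(s)\sin2\theta+L^{-1}Y(s,\theta)\right).$$
This function vanishes for $r\ge e^{-Ls_1}$, and is the required polynomial for $r\le e^{-L}$. It is odd in the second coordinate, so it belongs to $Z^4$. Moreover $|\nabla^j\psi|\le C_jr^{2-j}$ and $\|Dv\|_\infty\le w_1+o(1)$.

Compute first with the flat metric. By (\ref{symb}), $\Delta^2\psi=L^{-1}r^{-2}w'P_w'+O(L^{-2}r^{-2})$, and the remainder keeps this size under $r\nabla$. The velocity equals the linear field with stream function $\frac12wr^2\sin2\theta$, up to $O(r/L)$. The derivative of a function $r^{-2}q(\theta)$ along that field is $r^{-2}(w\sin2\theta\,q)'$. Thus
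$$(I+X)\Delta^2\psi=-\curl f_0+O(L^{-2}r^{-2}),\qquad f_0=L^{-1}r^{-1}w'g_w\,e_r .$$
The true metric, which is the identity up to $O(r)$, and the term $\beta X\omega$ contribute $O(r^{-1})$. By (\ref{vort}), the force $f$ of $\psi$ satisfies
$$|\curl(f-f_0)|\le C\left(L^{-2}r^{-2}\mathbf 1_{\{r>e^{-L}\}}+r^{-1}\right)\mathbf 1_{\{r<e^{-Ls_1}\}} .$$
Also $\curl f=O(1)$ for $r\le e^{-L}$. It follows that $\|\curl f\|_2\le Ce^L<e^{c/\eps^2}$.

Since $f\in H$, its norm is the supremum of $(\curl f,\chi)$ over $\chi\in H_0^1(\Omega)$ with $\|\nabla\chi\|_2=1$. In case $a)$, Hardy's inequality gives $\|\chi/r\|_2\le C$. In case $b)$ the same bound holds for the part of $\chi$ that is odd in $x_2$. This suffices, because $\curl(f-f_0)$ is odd in $x_2$. Therefore
$$\|f\|_2\le\|f_0\|_{L^2(\Omega)}+C\left(L^{-3/2}+e^{-Ls_1}\right).$$
Finally, $L\|f_0\|^2_{L^2(\Omega)}$ tends to $E_*/2$ in case $a)$ and equals $E_*$ in case $b)$. So $\|f\|_2<\eps$ for small $\eps$.\fin

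\section{Adjoint equation}

For $v\in W\cap H^3(\Omega)$, $z\in W$ and $p\in V$, put
$$\mathcal B_v(z,p)=2(Dz,Dp)+(\beta v-\Delta v,[p,z])+(\beta z-\Delta z,[p,v]).$$
Equation (\ref{adj}) takes the form
\begin{equation}\label{adj2}
\mathcal B_v(z,p)=(g,z)\qquad\mbox{for all }z\in W,
\end{equation}
with $g=(\bar y-y_d)/\nu$. The energy method of \cite{AC} meets the term $(z\cdot\nabla\omega,\curl z)$, whose estimate by $\|v\|_{H^2}\|z\|_{H^1}^2$ would require $H^1\subset L^\infty$. We work instead in $W^{1,q}$, with $q$ slightly larger than $2$.

\begin{proposition}\label{adjoint}
Let $0<w<\frac12$. There are $q>2$ and $\delta_2,C>0$, depending only on $w$ and $\Omega$, with the following property. Let $v$ belong to the convex set
$$\mathcal K=\{v\in W\cap H^3(\Omega)\mid\|Dv\|_\infty\le w,\ (1+\beta)\|v\|_{H^2}\le\delta_2\}.$$
Then, for each $g\in L^2(\Omega)$, equation $(\ref{adj2})$ has a unique solution $p\in V$, and $\|p\|_{1,q}\le C\|g\|_2$. This solution lies in $W^{1,r}(\Omega)$ for all finite $r$, and in $W$ if $w<\frac13$.
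\end{proposition}
\pf We reduce the statement to an a priori estimate, choose $q$, and then prove the estimate.

\step{Step 1. Reduction.} Write $p=\np\varphi$ and $\chi=\varphi-X\varphi\in H^1_0(\Omega)$. By (\ref{br}),
\begin{equation}\label{split}
\mathcal B_v(z,p)=(\A z,\np\chi)+(\mathcal F\varphi,z),\qquad\mathcal F\varphi=(Q-\beta\omega)p^\perp-\beta[v,p].
\end{equation}
Let $p\in V$ solve (\ref{adj2}). Then $g-\mathcal F\varphi\in L^{4/3}$ is a bounded functional on the domain of $\A^{1/4}$, which embeds in $H^{1/2}\subset L^4$. So $\np\chi$ lies in the domain of $\A^{3/4}$, which embeds in $H^{3/2}\subset W^{1,4}$. By Lemma \ref{flow}, $\varphi=R^*\chi\in W^{2,4}$. Then $\mathcal F\varphi\in L^2$ and $\chi\in Z^3$, and Lemma \ref{flow} gives both regularity statements.

For $2<q<\infty$, equation (\ref{adj2}) is thus equivalent to
$$\varphi=R^*\chi,\qquad\np\chi=\A^{-1}\mathbb P(g-\mathcal F\varphi),\qquad\varphi\in W^{2,q}\cap H_0^1 .$$
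The embedding $Z^3\subset W^{2,q}$ is compact. By the Fredholm alternative, it only remains to prove that solutions satisfy the stated estimate.

\step{Step 2. Choice of $q$.} For $\varphi\in Z^2$, let $T(\Delta\varphi)=(\partial_1^2\varphi-\partial_2^2\varphi,\,2\partial_1\partial_2\varphi)$. Then
$$|Dv:\nabla^2\varphi|\le|Dv|\,|T\Delta\varphi|,\qquad\|T\Delta\varphi\|_2^2=\|\Delta\varphi\|_2^2-\int_\Gamma\gamma(\partial_n\varphi)^2,$$
the second relation being (\ref{form}). Fix $K\in(1,\frac1{2w})$. The map $\Delta\varphi\mapsto\partial_n\varphi$ is compact from $L^2(\Omega)$ to $L^2(\Gamma)$. Hence, if $\Pi$ is the averaging operator of a sufficiently fine finite partition of $\Omega$, then $T(I-\Pi)$ has norm less than $K$ on $L^2$. It is also bounded on $L^4$. By the Riesz-Thorin theorem, its norm on $L^q$ is at most $K$ for some $q\in(2,4)$. We fix this $q$, and let $q'$ be the conjugate exponent.

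\step{Step 3. The estimate.} If the estimate fails for every $\delta_2$ and $C$, there is a sequence of solutions with
$$\|Dv\|_\infty\le w,\qquad(1+\beta)\|v\|_{H^2}\to0,\qquad\|g\|_2\to0,\qquad\|\Delta\varphi\|_q=1 .$$
Since $\Delta v\cdot\nabla\varphi=-p\cdot\nabla\omega$, the function $\eta=\Delta\chi-p\cdot\nabla\omega\in L^q$ satisfies
\begin{equation}\label{eta}
(I-X)\Delta\varphi=\eta+2Dv:\nabla^2\varphi .
\end{equation}
For $\xi\in Z^2$, integration by parts gives
$$(Q,p\cdot\nabla\xi)=-2(Dp\nabla\omega,\nabla\xi)-(p\cdot\nabla\omega,\Delta\xi)+\int_\Gamma(p\cdot\nabla\omega)\,\partial_n\xi .$$
With (\ref{form}), (\ref{split}) and the density of $Z^3$ in $Z^2$, we obtain for all $\xi\in Z^2$
\begin{equation}\label{etaeq}
\begin{aligned}
(\eta,\Delta\xi)-\int_\Gamma\gamma\,\partial_n\varphi\,\partial_n\xi
={}&2(Dp\nabla\omega,\nabla\xi)+(g+\beta\omega p^\perp+\beta[v,p],\np\xi)\\
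&-\int_\Gamma\left(\gamma\,\partial_nX\varphi+p\cdot\nabla\omega\right)\partial_n\xi .
\end{aligned}
\end{equation}
We claim that the right-hand side is $o(1)\|\xi\|_{2,q'}$. For the interior terms this follows from H\"older's inequality, because $W^{1,q'}\subset L^r$ with $\frac1r=\frac12-\frac1q$. On $\Gamma$, write $v_\tau=v\cdot\tau$ and $p_\tau=p\cdot\tau$. Then
$$p\cdot\nabla\omega=p_\tau\partial_\tau(\gamma v_\tau),\qquad\partial_nX\varphi=v_\tau\partial_\tau p_\tau-p_\tau\partial_\tau v_\tau .$$
To justify the second identity, apply (\ref{br}) to $\varphi_j=\int_0^je^{-t}\chi\circ\Phi_t\,dt\in Z^3$. By Lemma \ref{flow}, $\varphi_j\to\varphi$ and $X\varphi_j=\varphi_j-\chi+e^{-j}\chi\circ\Phi_j\to X\varphi$ in $W^{2,q}$, so the identity holds in $\mathcal D'(\Gamma)$. Now $p_\tau$ is bounded in $W^{1-1/q,q}(\Gamma)\subset L^\infty(\Gamma)$, and $v_\tau\to0$ in $H^{3/2}(\Gamma)\subset C^{3/4}(\Gamma)\cap W^{1,q}(\Gamma)$. So both boundary expressions tend to zero in $W^{-1/q,q}(\Gamma)$. Since $\|\partial_n\xi\|_{W^{1/q,q'}(\Gamma)}\le C\|\xi\|_{2,q'}$, the claim follows.

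As $\|\xi\|_{2,q'}\le C\|\Delta\xi\|_{q'}$, we deduce from (\ref{etaeq}) that
$$\|\eta\|_q\le C\|\partial_n\varphi\|_{L^\infty(\Gamma)}+o(1).$$
Along a subsequence, $\varphi$ converges weakly in $W^{2,q}$ and strongly in $C^1(\bar\Omega)$. By (\ref{eta}), $\eta-\Delta\varphi\to0$ in $\mathcal D'(\Omega)$. By (\ref{etaeq}), the limit of $\varphi$ lies in the kernel of the coercive form (\ref{form}), so it is zero. Consequently $\|\eta\|_q\to0$ and $\|\Pi\Delta\varphi\|_q\to0$. Applying the contraction $R^*$ to (\ref{eta}), we find
$$1=\|\Delta\varphi\|_q\le\|\eta\|_q+2w\|T\Delta\varphi\|_q\le2wK+o(1).$$
This contradicts the choice of $K$.\fin

\section{Proof of the main results}

\noindent{\bf Proof of Theorem \ref{T1}.} Choose $w<\frac12$ with $c<\Lambda(w)$, taking $w<\frac13$ if $c<\Lambda(\frac13)$. Choose $\vartheta>1$ and $c'$ with $\vartheta^2c<c'<\Lambda(w)$. Then $U(\eps,c)$ lies in the interior of $U'=U(\vartheta\eps,c')$. By Proposition \ref{strain}, if $\delta$ is small, all states of all controls in $U'$ belong to $\mathcal K$ after rescaling.

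Let $y_1,y_2$ be states of $u_1,u_2\in U'$. The state equation is quadratic, so
$$\nu\,\mathcal B_{(v_1+v_2)/2}(y_1-y_2,p)=(u_1-u_2,p)\qquad\mbox{for all }p\in V.$$
The midpoint $(v_1+v_2)/2$ lies in $\mathcal K$. If $p$ solves (\ref{adj2}) at this midpoint, then
\begin{equation}\label{dual}
\nu(g,y_1-y_2)=(u_1-u_2,p).
\end{equation}
By Proposition \ref{adjoint}, $\nu\|y_1-y_2\|_2\le C\|u_1-u_2\|_2$. This proves $i)$.

Let $\bar u\in U(\eps,c)$ have state $\bar y$. Proposition \ref{adjoint} gives the unique solution $\bar p$ of (\ref{adj}), with the regularity stated in $ii)$ and $iii)$. For $e\in H(\mathrm{curl})$ and small $t$, let $y_t$ be the state of $\bar u+te$. These states are bounded in $H^3$ and $\|y_t-\bar y\|_2=O(t)$, so $y_t\to\bar y$ in $H^2\cap C^1(\bar\Omega)$.

Let $p_t$ solve (\ref{adj2}) at the midpoint of the two rescaled states, with $g=(\bar y-y_d)/\nu$. The $p_t$ are bounded in $V$, and their weak limits solve (\ref{adj}). Hence $p_t\rightharpoonup\bar p$. By (\ref{dual}), $(\bar y-y_d,y_t-\bar y)=t(e,p_t)$, and therefore
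\begin{equation}\label{der}
J(\bar u+te,y_t)=J(\bar u,\bar y)+t(\bar p+\lambda\bar u,e)+o(t).
\end{equation}
If $(\bar u,\bar y)$ is optimal, the choice $e=u-\bar u$ gives the variational inequality.\fin

\noindent{\bf Proof of Theorem \ref{T2}.} We may assume that $c<\Lambda(\frac12)$. Choose $w_1>\frac13$ with $\Lambda(w_1)<c$, and take $\psi$ from Proposition \ref{example} $a)$. Let $\bar y$ and $\bar u$ be the corresponding smooth state and control. For small $\eps$ the preceding proof applies. In particular the state is unique, $v\in\mathcal K$, and (\ref{der}) holds for every target.

We claim that $R^*$ does not map $Z^3$ into $H^3(\Omega)$. Otherwise, the closed graph theorem would give
$$\|\varphi\|_{H^3}\le C\|\varphi-X\varphi\|_{H^3}\qquad\mbox{for all }\varphi\in C_c^\infty(\Omega).$$
Take $\varphi=ae^{iN\psi}$ and let $N\to\infty$. Since $X\psi=0$, we get
$$\int_\Omega|v|^6a^2\le C\int_\Omega|v|^6(a-Xa)^2\qquad\mbox{for all }a\in C_c^\infty(\Omega).$$
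On $\Gamma$, near the center of the chart, the flow is $\dot\zeta_1=-w_1\zeta_1$. Let $x(t)$, $t\in\mathbb R$, be a nonconstant trajectory on $\Gamma$ that tends to this center as $t\to\infty$. Each compact arc of it has a one-sided flow box in $\bar\Omega$. Shrinking the support of $a$ towards the arc, we obtain
$$\int_{\mathbb R}|v(x(t))|^6a(t)^2\,dt\le C\int_{\mathbb R}|v(x(t))|^6(a(t)-a'(t))^2\,dt\qquad\mbox{for all }a\in C_c^\infty(\mathbb R).$$
Because $w_1>\frac13$, the positive function $e^{2t}|v(x(t))|^6$ is integrable on $\mathbb R$. Take $a(t)=e^ta_0(t/j)$, with $a_0\in C_c^\infty(\mathbb R)$ and $a_0(0)=1$. As $j\to\infty$, the left side has a positive limit and the right side tends to zero. This proves the claim.

Choose $\chi\in Z^3$ with $\varphi=R^*\chi\notin H^3$. By Lemma \ref{flow}, $\varphi\in W^{2,4}\cap H_0^1$. Hence
$$y_d=\bar y-\nu\left(\A\np\chi+\mathcal F\varphi\right)$$
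belongs to $L^2(\Omega)$. By (\ref{split}), the unique solution of (\ref{adj}) in $V$ is $\bar p=\np\varphi$, which is not in $H^2$. In particular $\bar p+\lambda\bar u\ne0$, so $(\bar p+\lambda\bar u,e)>0$ for some smooth $e$. By (\ref{der}), for small $t_0>0$ the pair $(\bar u,\bar y)$ is the only solution of $(P_\alpha)$ with $U_{ad}=\{\bar u+te\mid0\le t\le t_0\}$.\fin

\noindent{\bf Proof of Theorem \ref{T3}.} We construct a smooth state of Leray-Schauder index $-1$. Assume $\beta\eps\le\delta_0$, and write $R_\psi$ for the operator $R$ of the field $\np\psi$.

\step{Step 1. Degree.} On $E_0=\{\psi\in C^2(\bar\Omega)\mid\psi|_\Gamma=0\}$, consider the compact continuous map
$$\mathcal S(\psi)=G\left(\beta(I-R_\psi)\Delta\psi-R_\psi\curl f\right).$$
By (\ref{vort}), its fixed points are the stream functions of the states of $f$. If $\|f\|_2\le\eps$, then (\ref{basic}) bounds them along the homotopy $(t\beta,tf)$, $0\le t\le1$. So $I-\mathcal S$ has degree $1$ on large balls.

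At a smooth fixed point $\psi$, with $z=\np\xi$, equation (\ref{vort}) gives
$$\mathcal S(\psi+\xi)-\psi=G\left(\beta(I-R_{\psi+\xi})\Delta\xi+R_{\psi+\xi}\big(z\cdot\nabla(\beta\omega-Q)\big)\right).$$
The operator $G:L^2\to E_0$ is compact, and $R^*_{\psi+\xi}\to R_\psi^*$ strongly as $\xi\to0$. By taking adjoints, we see that $G(R_{\psi+\xi}-R_\psi)\to0$ in norm. So $\mathcal S$ is Fr\'echet differentiable at $\psi$, with derivative
$$K_\psi\xi=G\left(\beta(I-R_\psi)\Delta\xi+R_\psi\big(z\cdot\nabla(\beta\omega-Q)\big)\right).$$
If $I-K_\psi$ is invertible, the index of $\psi$ is $(-1)^j$, where $j$ is the total algebraic multiplicity of the eigenvalues of $K_\psi$ in $(1,\infty)$ (see \cite{D}). If this index is $-1$, there must be a second state.

The generalized eigenvectors in question lie in $Z^4$. We may therefore compute the index in the domain $E$ of $G^{-5/8}$, on which $K_\psi$ is also compact. By interpolation, $E\subset H^{5/2}\subset C^{1,1/2}(\bar\Omega)$, and the domain of $G^{-3/8}$ embeds in $H^{3/2}\subset C^{1/2}(\bar\Omega)$. Hence $G$ extends to bounded functionals $\ell$ on $C^{1/2}(\bar\Omega)$, with $\Delta^2G\ell=\ell$ in $\mathcal D'(\Omega)$ and
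\begin{equation}\label{Gl}
\|G\ell\|_E\le C\sup\left\{\ell(\chi)\mid\|\chi\|_{C^{1/2}}\le1\right\}.
\end{equation}

\step{Step 2. The background flow.} Take $\psi$ from Proposition \ref{example} $b)$. Since $X$ is skew-adjoint in $L^2$, the operators $R_{t\psi}=(I+tX)^{-1}$ and $K_{t\psi}$ extend holomorphically to $\mathrm{Re}\,t>0$. Also $K_{t\psi}\to0$ in norm as $t\downarrow0$. By the analytic Fredholm theorem, $I-K_{t\psi}$ is invertible for some $t$ arbitrarily close to $1$.

After a rotation of the axes we thus have a smooth $\psi_0$, with velocity $v_0$, such that $I-K_{\psi_0}$ is invertible and the force satisfies (\ref{hyp}) strictly. Moreover, for some $r_1>0$,
$$v_0=(wx_1,-wx_2)\quad\mbox{on }[-r_1,r_1]^2,\qquad2<w\le\bar w:=\|Dv_0\|_\infty<4 .$$
Let $x(t)$ be the trajectory equal to $(e^{wt},0)$ for $t\le t_1=w^{-1}\log r_1$. Since $w>2$,
$$\ell(\chi)=\int_{\mathbb R}e^{-t}\left(\chi(x(t))-\chi(0)\right)dt$$
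is a bounded functional on $C^{1/2}(\bar\Omega)$. For $\varphi=R_{\psi_0}^*\chi$ we have
\begin{equation}\label{cusp}
\varphi(x_1,x_2)-\varphi(0,x_2)=x_1^{1/w}\left(\ell(\chi)+o(1)\right)\qquad\mbox{as }x_1\downarrow0,
\end{equation}
uniformly for $0\le x_2\le r_1$ and $\|\chi\|_{C^{1/2}}\le1$. Indeed, with $t_*=w^{-1}\log x_1$, the left side equals
$$x_1^{1/w}\int_{t_*}^\infty e^{-t}\left(\chi(\Phi_{t-t_*}(x_1,x_2))-\chi(\Phi_{t-t_*}(0,x_2))\right)dt.$$
For fixed $t$, the two points tend to $x(t)$ and $0$. For $t\le t_1$ their distance is $e^{wt}$. So the integrand is dominated by the integrable function $2e^{-t}\min(1,Ce^{wt/2})$.

\step{Step 3. A perturbation of rank one.} Choose $\varrho\in C_c^\infty(0,r_1)$, and $g\in C_c^\infty(1,2)$ with $\int g^{(5)}(t)\,t^{1/w}dt=1$. For large $N$ put
$$\psi_N=N^{1/w-4}g(Nx_1)\varrho(x_2),\qquad Q_N=\Delta^2\psi_N,\qquad\mu(\xi)=-\int\varrho(x_2)\,\partial_2\xi(0,x_2)\,dx_2 .$$
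Then $\psi_N\to0$ in $C^3$, $|\nabla\psi_N|\le CN^{-2}$ and $|\nabla Q_N|\le CN^{1/w+1}$. The functions $Q_N$, $\partial_2Q_N$ and $v_0\cdot\nabla Q_N$ are $O(N^{1/w})$, on a support of area $O(1/N)$. Fix $a\in\mathbb R$. Since $w>2$, equation (\ref{vort}) shows that the force of $\psi_0+a\psi_N$ tends to that of $\psi_0$ in $H(\mathrm{curl})$. So it satisfies (\ref{hyp}) for large $N$.

We claim that, in the operator norm of $E$,
\begin{equation}\label{rank}
K_{\psi_0+a\psi_N}\to K_{\psi_0}-a\,\mu(\cdot)\,G\ell .
\end{equation}
Let $\|\xi\|_E\le1$ and $\|\chi\|_{C^{1/2}}\le1$. By (\ref{Gl}), it suffices to find the uniform limit of
$$\beta(\Delta\xi,\chi-R_\psi^*\chi)+(z\cdot\nabla(\beta\omega-Q),R_\psi^*\chi),\qquad\psi=\psi_0+a\psi_N .$$
By variation of constants, the flows of $\psi$ and $\psi_0$ differ by at most $CN^{-2}e^{\bar wt}$. Hence
$$\|R_\psi^*\chi-\varphi\|_\infty\le C\int_0^\infty e^{-t}\min\left(1,N^{-1}e^{\bar wt/2}\right)dt\le CN^{-2/\bar w}=o(N^{-1/w}).$$
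As $\|\nabla Q_N\|_1\le CN^{1/w}$, we may replace $R_\psi^*\chi$ by $\varphi$. The only remaining term that does not obviously converge is $-a(z\cdot\nabla Q_N,\varphi)$.

Put $\varphi^0(x)=\varphi(0,x_2)$. On the $x_2$-axis, $wx_2\partial_2\varphi^0=\chi-\varphi^0$, so $\partial_2\varphi^0$ is bounded on the support of $Q_N$. Thus
$$(z\cdot\nabla Q_N,\varphi^0)=-(Q_N,z_2\partial_2\varphi^0)=O(N^{1/w-1}).$$
By (\ref{cusp}) and the H\"older bound on $z$,
$$(z\cdot\nabla Q_N,\varphi-\varphi^0)=\ell(\chi)\int z_1\,Ng^{(5)}(Nx_1)(Nx_1)^{1/w}\varrho(x_2)\,dx+o(1)=\ell(\chi)\mu(\xi)+o(1).$$
This proves (\ref{rank}).

\step{Step 4. The sign of the index.} Let $\Xi=(I-K_{\psi_0})^{-1}G\ell$, which does not depend on $\varrho$. We have $\Xi-G\ell\in Z^4\subset C^2(\bar\Omega)$. The part of $\ell$ coming from $t\ge t_1$ is a finite measure. Let $F(x)=\frac1{8\pi}|x|^2\log|x|$ be the fundamental solution of $\Delta^2$. Then, near the origin, $\Xi$ differs from
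$$\Xi_0(x)=\int_{-\infty}^{t_1}e^{-t}\left(F(x-x(t))-F(x)\right)dt$$
by a function with log-Lipschitz gradient. As $x_2\downarrow0$,
$$\partial_2\Xi_0(0,x_2)=\frac{x_2}{8\pi}\int_{-\infty}^{t_1}e^{-t}\log\left(1+\frac{e^{2wt}}{x_2^2}\right)dt\sim c_wx_2^{1-1/w},\qquad c_w>0 .$$
So $\partial_2\Xi(0,\cdot)$ does not vanish identically on $(0,r_1)$, and we can choose $\varrho$ with $\mu(\Xi)\ne0$. Now
$$I-K_{\psi_0}+a\,\mu(\cdot)\,G\ell=(I-K_{\psi_0})\left(I+a\,\mu(\cdot)\,\Xi\right).$$
When $1+a\mu(\Xi)\neq0$, the last factor is invertible and its index is the sign of this number. Choose $a$ so that the product has index $-1$. By (\ref{rank}), for large $N$ the smooth state with stream function $\psi_0+a\psi_N$ has index $-1$. Its force satisfies (\ref{hyp}), and has a second state by Step 1.\fin

\appendix
\section{Appendix}

\noindent{\bf Proof of Lemma \ref{flow}.} $i)$ The contraction property, the adjointness and the two equations follow from the invariance of the area. If $(I+X)\phi=0$ and $\chi\in C_c^1(\Omega)$, then $e^{-t}(\phi,\chi\circ\Phi_t)$ is constant in $t$ and tends to zero. So $\phi=0$, and $I-X$ is treated in the same way. Strong continuity is clear for continuous $h$, and follows in general by density.

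$ii)$ By approximation and weak compactness, we may assume that $v\in W$ and the function $\chi$ to be composed are smooth. The propagator of the linearized flow from time $t'$ to time $t\ge t'$ has norm at most $e^{w(t-t')}$. Differentiating $\dot\Phi_t=v\circ\Phi_t$ and using Duhamel's formula, we get for finite $q$
$$\|\nabla\Phi_t\|_\infty\le e^{wt},\qquad\|\nabla^2\Phi_t\|_q\le Cte^{2wt},\qquad\|\nabla^3\Phi_t\|_2\le C(1+t)^2e^{3wt}.$$
The constants depend on $v$ only through $\|v\|_{H^3}$. The two bounds follow from the chain rule and the embeddings $W^{2,q}\subset W^{1,\infty}$ ($q>2$) and $H^3\subset W^{2,4}$.

It remains to see that $Z^3$ is preserved. We use the geometric description of the slip condition from \cite{MRS}. Let $e$ be a smooth field tangent to $\Gamma$, with flow $\Psi_s$. At a point of $\Gamma$, put $U_1=\nabla\Psi_s\tau$, which is tangent to $\Gamma$, and $U_2=\nabla\Psi_sn$. Then $\frac d{ds}(U_1\cdot U_2)=2(De\,U_1)\cdot U_2$. The slip condition says that tangent vectors are eigenvectors of $De$. So it holds if and only if every $\Psi_s$ maps normal vectors to normal vectors. For $e=\np\chi\in W$, the flow of $\np(\chi\circ\Phi_t)$ is $\Phi_t^{-1}\circ\Psi_s\circ\Phi_t$, and each factor has this property.\fin

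\noindent{\bf Proof of Lemma \ref{circle}.} The bounds on composition follow from $|\Theta'|\le2w$ and a change of variables. Put
$$\mu=w^2-b^2,\qquad S(t)=\sum_{j\ge0}\frac{\mu^jt^{2j+1}}{(2j+1)!},\qquad A_t=S'(t)+ibS(t),\qquad c_t=wS(t).$$
Then $|A_t|^2=1+c_t^2$ and $\bar A_tA_s-c_tc_s=A_{s-t}$. In the variable $Z=e^{2i\theta}$, the flow solves $\dot Z=2ibZ+w(Z^2-1)$. It is the M\"obius map $Z\mapsto(A_tZ-c_t)/(\bar A_t-c_tZ)$, with derivative $M_t(Z)=(\bar A_t-c_tZ)^{-2}$. Therefore
$$a_*'=\frac1{4\pi}\mathrm{Re}\Big(Z\int_0^\infty e^{-t}M_t\,dt\Big),\qquad
16\pi\|a_*'\|_2^2=\int_0^\infty\!\!\int_0^\infty e^{-t-s}\langle M_t,M_s\rangle\,dt\,ds,$$
where $\langle\cdot,\cdot\rangle$ is the normalized Hermitian product on the unit circle. Expanding in powers of $Z$,
$$\langle M_t,M_s\rangle=\sum_{j\ge0}\frac{(j+1)^2(c_tc_s)^j}{(\bar A_tA_s)^{j+2}}=A_{s-t}^{-2}+2c_tc_sA_{s-t}^{-3}.$$
Let $\mathcal I=\int_0^\infty e^{-t}A_t^{-2}\,dt$. We have the elementary identities
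$$
\begin{gathered}
\int_0^\infty e^{-2t}S(t)S(t+r)\,dt=\frac{S'(r)+S(r)}{4(1-\mu)},\\
w^2(S'+S)=(\mu-ib)A+(1-ib)A',\qquad\int_0^\infty e^{-t}A_t'A_t^{-3}\,dt=\frac{1-\mathcal I}2 .
\end{gathered}
$$
Integrating over $s=t+r$, $r>0$, and doubling the real part, we find
$$16\pi\|a_*'\|_2^2=\mathrm{Re}\left(\mathcal I+\frac{(\mu-ib)\mathcal I+\frac12(1-ib)(1-\mathcal I)}{1-\mu}\right)=\frac{1+\mathrm{Re}\left((1-ib)\mathcal I\right)}{2(1-w^2+b^2)} .$$
If $b=0$, then $\mathcal I=I(w)$, and this is $\mathcal N(w)$.

Now let $w\le\frac12$. We have $|\mathcal I|\le I_\mu:=\int_0^\infty e^{-t}(1+w^2S^2)^{-1}dt\le1$, and $I_{w^2}=I(w)$. With $w$ fixed,
$$\left|\partial_\mu(1+w^2S^2)^{-1}\right|=\frac{2w^2|S|\,|\partial_\mu S|}{(1+w^2S^2)^2}.$$
For $\mu\ge0$, the series gives $0\le\partial_\mu S\le t^2S/6$, so this quantity is at most $t^2/12$. For $\mu<0$, we have $|S|\le t$ and $|\partial_\mu S|=|\int_0^tS(t-r)S(r)\,dr|\le t^3/6$, so it is at most $wt^3/6$. In both cases $|\partial_\mu I_\mu|\le\frac12$, whence $I_\mu\le I(w)+b^2/2$. It follows that $\mathrm{Re}((1-ib)\mathcal I)\le(1+b^2/2)I_\mu\le I(w)+b^2$. Since $1+I(w)\ge1-w^2$,
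$$16\pi\|a_*'\|_2^2\le\frac{1+I(w)+b^2}{2(1-w^2+b^2)}\le\mathcal N(w).$$
This completes the proof.\fin

\begin{thebibliography}{99}\small
\bibitem{ACC} A. Almeida, N. V. Chemetov, F. Cipriano, On the uniqueness of the optimal control for 2-dimensional second grade fluids, arXiv:2409.00537.
\bibitem{A} N. Arada, Optimal control of steady second grade fluids with Dirichlet boundary conditions, arXiv:1511.00432.
\bibitem{AC} N. Arada, F. Cipriano, Optimal control of steady second grade fluids with a Navier-slip boundary condition, arXiv:1511.00681.
\bibitem{B} J.-M. Bernard, Fully non-homogeneous problem of two-dimensional second grade fluids, arXiv:1702.02077.
\bibitem{BL} D. Bresch, J. Lemoine, On the existence and uniqueness of a solution for second or third grade fluids, C. R. Acad. Sci. Paris S\'er. I 324 (1997), 605--610.
\bibitem{BG} H. Brezis, T. Gallou\"et, Nonlinear Schr\"odinger evolution equations, Nonlinear Anal. 4 (1980), 677--681.
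\bibitem{BR} A. V. Busuioc, T. S. Ratiu, The second grade fluid and averaged Euler equations with Navier-slip boundary conditions, Nonlinearity 16 (2003), 1119--1149.
\bibitem{CY} S.-Y. A. Chang, P. C. Yang, Conformal deformation of metrics on $S^2$, J. Differential Geom. 27 (1988), 259--296.
\bibitem{CC} N. Chemetov, F. Cipriano, Optimal control for two-dimensional stochastic second grade fluids, arXiv:1706.05526.
\bibitem{CO} D. Cioranescu, E. H. Ouazar, Existence and uniqueness for fluids of second grade, Coll\`ege de France Seminar VI, Res. Notes in Math. 109, Pitman, 1984, 178--197.
\bibitem{CMR} T. Clopeau, A. Mikeli\'c, R. Robert, On the vanishing viscosity limit for the 2D incompressible Navier-Stokes equations with the friction type boundary conditions, Nonlinearity 11 (1998), 1625--1636.
\bibitem{D} K. Deimling, Nonlinear Functional Analysis, Springer, 1985.
\bibitem{GS} V. Girault, L. R. Scott, Analysis of a two-dimensional grade-two fluid model with a tangential boundary condition, J. Math. Pures Appl. 78 (1999), 981--1011.
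\bibitem{K} K. Kinra, Boundary control for optimal mixing by two-dimensional second-grade fluids, arXiv:2609.09946.
\bibitem{MRS} J. E. Marsden, T. S. Ratiu, S. Shkoller, The geometry and analysis of the averaged Euler equations and a new diffeomorphism group, Geom. Funct. Anal. 10 (2000), 582--599.
\bibitem{M} J. Moser, A sharp form of an inequality by N. Trudinger, Indiana Univ. Math. J. 20 (1971), 1077--1092.
\bibitem{SL} R. Shvydkoy, Y. Latushkin, Essential spectrum of the linearized 2D Euler equation and Lyapunov-Oseledets exponents, arXiv:math-ph/0306026.
\bibitem{SS} V. A. Solonnikov, V. E. \v S\v cadilov, On a boundary value problem for a stationary system of Navier-Stokes equations, Proc. Steklov Inst. Math. 125 (1973), 186--199.
\end{thebibliography}

\end{document}
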